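# When Dependent Data Are Worth a Binomial Sample: Perfect Graphs, Minimax Risk and Distribution-Free Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations with known bounds, Schlag (2007) reduced every decision problem about the mean to a binomial problem. This yields *parameter most powerful* tests, which maximize worst case power against all alternative means at once. We determine how much dependence these finite sample results tolerate when observations lie in $[0,1]$, share a mean and have a known dependency graph.

Four properties are shown to be equivalent. The graph is perfect. Every subsample has parameter most powerful one-sided tests at all levels and null values. Every subsample has least favorable distributions that do not depend on the loss. Every subsample has, for each loss, the minimax risk of a binomial sample whose size is its stability number. The classification extends to conditional mean restrictions that are not symmetric, as in time series.

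For a given sample, perfect or not, parameter most powerful tests exist for all small null values if and only if the stability number equals the fractional clique cover number. Two-way clustered data are solved exactly for every loss. Complete dyadic data on $n\ge4$ units admit such tests for small null values if and only if $n$ is even.

Keywords: exact, distribution-free, dependency graph, perfect graph, least favorable distribution.

JEL classification: C12, C13, C14, C44.

## 1 Introduction

This paper is about exact inference for the mean of bounded observations that need not be independent. The decision maker knows which observations may be related, for instance because they share a firm, a period or a trading partner. She knows nothing about the strength or form of these relations. We ask when the optimality theory available for independent data still applies.

That theory is due to Schlag (2007), who builds on a transformation also used by Cucconi (1968) and by Gupta and Hande (1992). Each observation is replaced by a coin toss with the same mean. It follows that Bernoulli distributions are least favorable whatever the loss. It also follows that a single test has the best worst case power against every alternative mean, a property he calls parameter most powerful (PMP). A PMP test is the nonparametric counterpart of a uniformly most powerful test. Zhu and Duchi (2026) and Orabona (2026) give further exact tests for independent data.

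Results under dependence are of a different kind. Janson (2004) and Pelekis et al. (2015) prove tail bounds for dependency graphs, and Aronow et al. (2016) construct asymptotically conservative intervals. Minimax analyses of other network problems are given by Kandiros et al. (2026) for experimental design and by Park and Jung (2026) for covariances. We know of no earlier result on when optimal exact tests for the mean exist under a dependency graph.

Our main result (Proposition 1) is that the boundary is the class of perfect graphs. If the graph is perfect then every subsample is worth exactly a binomial sample, for every loss. If it is not, then some subsample has no least favorable family that serves all losses. At every level and all sufficiently small null values, this subsample also has no PMP test, not even among unbiased tests. So the obstacle lies in the problem itself and no other method can remove it. The closest result in spirit that we know is the information theoretic characterization of perfect graphs by Csiszár et al. (1990).

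We also obtain results for a given sample with an arbitrary graph. A least favorable family that does not depend on the loss must be equivalent to a binomial experiment (Proposition 3). The functions of the mean that have unbiased estimators are identified (Proposition 4). The existence of PMP tests for small null values is characterized (Proposition 6). On odd cycles of length at least five and on their complements, PMP tests fail to exist at every null value below $1/2$ once the level is small (Proposition 7).

Sufficiency of perfection is elementary. The decision maker keeps a largest set of unrelated observations, while nature makes related observations identical. The substance of the paper is necessity, which rests on one two-parameter family of distributions. Near independence, this family imposes a polynomial identity on every unbiased test. Near the boundary of the parameter space, it shows that a PMP test must reject on certain samples. Together these facts force the power of a PMP test to be binomial. A fractional packing of the graph then produces a test that does better against nearby alternatives.

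We proceed as follows. Section 2 presents the model with a single mean. Subsection 2.1 states the main result and Subsection 2.2 treats the existence of least favorable families. Estimation and testing are covered in Subsections 2.3 and 2.4. Section 3 considers several means and Section 4 concludes.

## 2 Concern for a Single Mean

A decision maker observes $Y\in[0,1]^V$, where $V=\{1,\dots,N\}$. For each $i$ she is given a set $A_i\subseteq V\setminus\{i\}$ of observations that are known not to predict $Y_i$, so that
$$E(Y_i\mid Y_{A_i})=\mu\quad\text{a.s. for all }i\in V. \tag{1}$$
The mean $\mu\in[0,1]$ is unknown. We call $(A_i)_{i\in V}$ the *structure*. Distinct $i$ and $j$ are *adjacent* if $j\notin A_i$ and $i\notin A_j$. This defines a graph $G$.

Let $\mathcal P(\mu)$ be the set of possible distributions with mean $\mu$. We consider two models, and all results hold in both.

- In the *mean model*, the structure is arbitrary and $\mathcal P(\mu)$ consists of all distributions that satisfy (1).
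- In the *graph model*, the structure is *symmetric*: $j\in A_i$ if and only if $i\in A_j$. Here $\mathcal P(\mu)$ consists of the distributions with all means equal to $\mu$ under which $Y_S$ and $Y_T$ are independent whenever $S$ and $T$ are disjoint and not joined by an edge. These distributions satisfy (1).

The *subsample* given by a nonempty $S\subseteq V$ is the problem in which only $Y_S$ is observed. It is the model with structure $(A_i\cap S)_{i\in S}$, since any distribution in that model can be extended by independent coins.

A *clique* is a set of pairwise adjacent vertices and a *stable set* is a set of pairwise nonadjacent ones. Let $\omega(S)$ and $\alpha(S)$ be the largest sizes of a clique and of a stable set in $S$. Call a set *sequential* if it can be listed as $i_1,\dots,i_r$ with $\{i_1,\dots,i_{k-1}\}\subseteq A_{i_k}$ for all $k$. Let $m(S)$ be the largest size of a sequential subset of $S$. Sequential sets are stable, and for symmetric structures $m(S)=\alpha(S)$.

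Let $\theta(S)$ be the least number of cliques that partition $S$. The *fractional clique cover number* $\theta^*(S)$ is the minimum of $\sum_C y_C$ over weights $y_C\ge0$ on the cliques in $S$ such that $\sum_{C\ni i}y_C=1$ for all $i\in S$. Subsets of cliques are cliques, so linear programming duality gives
$$\theta^*(S)=\max\Big\{\sum_{i\in S}v_i:\ v\ge0,\ \sum_{i\in C}v_i\le1\text{ for all cliques }C\subseteq S\Big\}. \tag{2}$$
Thus $m(S)\le\alpha(S)\le\theta^*(S)\le\theta(S)$. We omit the argument when $S=V$.

The structure is *perfect* if $m(S)=\theta(S)$ for all $S$. For a symmetric structure this says that $G$ is a perfect graph. We use the theorem of Lovász (1972) that $\alpha(S)=\theta(S)$ for all $S$ if and only if $|S|\le\alpha(S)\omega(S)$ for all $S$.

**Lemma 1** *The following are equivalent: (a) the structure is perfect; (b) $m(S)=\theta^*(S)$ for all $S$; (c) $G$ is a perfect graph and every stable set is sequential.*

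**Proof.** Clearly (c) implies (a) and (a) implies (b). Under (b) we have $m(S)=\alpha(S)$, so stable sets are sequential. Moreover $|S|\le\theta^*(S)\omega(S)=\alpha(S)\omega(S)$, so $G$ is perfect. ■

Condition (c) describes the perfect digraphs of Andres and Hochstättler (2015).

### 2.1 Minimax Risk

A *loss* $W(z,\mu)$ is bounded below and measurable in the choice $z$, which ranges over any measurable space. A strategy $f$ may be randomized, and its expected loss under $P$ is $R(f,P)$. The *minimax risk* is
$$r(W)=\inf_f\ \sup_{\mu}\ \sup_{P\in\mathcal P(\mu)}R(f,P).$$
Let $r_n(W)$ be the minimax risk when a binomial variable with parameters $(n,\mu)$ is observed instead.

For each $\mu$ let $M_\mu$ be a mixture of members of $\mathcal P(\mu)$. We call $(M_\mu)$ a *least favorable family* if $r(W)=\inf_f\sup_\mu R(f,M_\mu)$ for every loss $W$.

Tests concern $H_0:\mu\le\mu_0$ against $H_1:\mu>\mu_0$ at level $\delta$, where $\mu_0,\delta\in(0,1)$. A test is identified with its rejection probability $f(Y)$. A level $\delta$ test is *unbiased* if its power is at least $\delta$ throughout $H_1$. It is *PMP* if, for every $\mu>\mu_0$, it maximizes $\inf_{P\in\mathcal P(\mu)}E_Pf$ among level $\delta$ tests. It is *PMP unbiased* if it is unbiased and has this property among unbiased tests. Comparison with the constant test shows that a PMP test is PMP unbiased.

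Here is the main result.

**Proposition 1** *In either model the following are equivalent.*

*(i) The structure is perfect.*

*(ii) Every subsample $S$ has minimax risk $r_{m(S)}(W)$ for every loss $W$.*

*(iii) Every subsample has a least favorable family.*

*(iv) Every subsample has a PMP test for all $\mu_0$ and $\delta$.*

*(v) There is a level $\delta$ at which every subsample has PMP unbiased tests for arbitrarily small $\mu_0>0$.*

*(vi) Every subsample $S$ has minimax risk $1/\big(4(1+\sqrt{m(S)})^2\big)$ under the loss $(z-\mu)^2$.*

Statements (iii) to (v) mention neither graphs nor binomial distributions. They only assert that an optimal object exists. The proposition says that this alone forces the structure to be perfect and the solution to be binomial.

**Proof.** We use Propositions 2 to 6 below, which do not depend on this one. By Proposition 2, (i) implies (ii) and (iii). Statement (ii) implies (vi) by the binomial minimax risk of Hodges and Lehmann (1950), and (vi) implies (i) by Proposition 5. By Proposition 3, (iii) implies (iv), which implies (v). Finally (v) implies (i) by Proposition 6(ii) and Lemma 1. ■

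Throughout, $X$ denotes the *binomial transformation* of $Y$. So $X_i=1\{U_i<Y_i\}$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $Y$. Conditioning on $(Y_{A_i},U_{A_i})$ in (1) shows that
$$X_i\text{ is Bernoulli}(\mu)\text{ and independent of }X_{A_i}. \tag{3}$$
Fix a sequential set $J$ of size $m$ and let $B=\sum_{i\in J}X_i$. By (3), $B$ is binomial$(m,\mu)$ under every $P\in\mathcal P(\mu)$. The *binomial test* is the uniformly most powerful test based on $B$. It is unbiased.

**Proposition 2** *For every loss, $r_\theta(W)\le r(W)\le r_m(W)$. If $m=\theta$ then a least favorable family exists, and any minimax strategy for the binomial problem attains minimax risk when applied to $B$.*

**Proof.** Strategies based on $B$ give the upper bound. For the lower bound, partition $V$ into $\theta$ cliques. Toss one Bernoulli$(\mu)$ coin for each clique and give its outcome to all members. The resulting distribution $M_\mu$ belongs to $\mathcal P(\mu)$. The sample can be simulated from the number of successes without knowing $\mu$. Hence $\sup_\mu R(f,M_\mu)\ge r_\theta(W)$ for all $f$. If $m=\theta$ the two bounds coincide. ■

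The reference to every subsample in Proposition 1 cannot be dropped. A pentagon with one pendant vertex is not perfect, yet it has $m=\theta=3$.

### 2.2 Existence

We now introduce the distributions behind the converse. As in Shearer (1985), they are defined by prescribing probabilities of intersections.

Write $x^T=\prod_{i\in T}x_i$ and let $1_T$ be the indicator vector of $T$. Every function on $\{0,1\}^V$ has a unique expansion $\varphi=\sum_Tc_Tx^T$. Its expectation under independent Bernoulli$(t)$ observations is $\beta_\varphi(t)=\sum_Tc_Tt^{|T|}$.

Let $P_{t,s}$ be the signed measure on $\{0,1\}^V$ with moments
$$\int x^T\,dP_{t,s}=t^{m(T)}s^{|T|-m(T)}\qquad(T\subseteq V).$$
It has total mass one, and $P_{t,t}$ is the distribution of independent Bernoulli$(t)$ observations.

**Lemma 2** *(i) If $P_{t,s}$ is nonnegative then it belongs to $\mathcal P(t)$. This is the case for all $(t,s)$ near $(\mu,\mu)$ when $0<\mu<1$.*

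*(ii) If $0<t\le s=1/(2N)$ then $P_{t,s}(\{1_S\})\ge t^{m(S)}s^N/3$ for all $S$.*

*(iii) Let $0<\mu<1$ and suppose that $\varphi$ has expectation $\kappa$ under $P_{\mu,s}$ for all $s$ near $\mu$. Then*
$$\sum_Tc_T\,\mu^{m(T)}s^{|T|-m(T)}=\kappa\quad\text{for all real }s. \tag{4}$$
*If in addition $\varphi(1_T)=0$ whenever $m(T)<m$, then $\beta_\varphi(t)=\kappa(t/\mu)^m$ for all $t$.*

**Proof.** (i) If $T\subseteq A_i$ then $m(T\cup\{i\})=m(T)+1$, since $i$ can be appended to any sequential subset of $T$. Hence $\int(x_i-t)x^T\,dP_{t,s}=0$ for all $T\subseteq A_i$, which is (1). In the symmetric case $m$ is additive over disjoint sets that are not joined by an edge. The moments then factorize, which gives the independence required in the graph model. Finally, $P_{\mu,\mu}$ has full support and the masses are continuous in $(t,s)$.

(ii) Let $q(T)=s^{|T|}(t/s)^{m(T)}$. For $T\supseteq S$ we have $q(T)\le q(S)s^{|T\setminus S|}$. By inclusion and exclusion,
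$$P_{t,s}(\{1_S\})=\sum_{T\supseteq S}(-1)^{|T\setminus S|}q(T)\ge q(S)\big(2-(1+s)^N\big)\ge q(S)/3 .$$

(iii) The left side of (4) is a polynomial in $s$ that equals $\kappa$ on an interval. The sets with $m(T)<m$ are closed under taking subsets. So the additional assumption gives $c_T=0$ for these sets, by Möbius inversion. Now put $s=t$ in (4) and multiply by $(t/\mu)^m$. ■

Let $b_k(\mu)=\binom mk\mu^k(1-\mu)^{m-k}$.

**Proposition 3** *For any structure, a family of mixtures $(M_\mu)$ is least favorable if and only if there are distributions $\nu_0,\dots,\nu_m$, not depending on $\mu$, such that*
$$M_\mu=\sum_{k=0}^m b_k(\mu)\,\nu_k\quad\text{for all }\mu. \tag{5}$$
*In this case $r(W)=r_m(W)$ for every loss and the binomial test is PMP for all $\mu_0$ and $\delta$.*

In words, the binomial experiment with $m$ trials is the only candidate for a worst case that serves all losses.

**Proof.** Assume (5). A sample from $M_\mu$ can be simulated from a binomial count, so
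$$r_m(W)\le\inf_f\sup_\mu R(f,M_\mu)\le r(W)\le r_m(W).$$
The simulation also turns any level $\delta$ test $f$ into a level $\delta$ test for the binomial problem. Its power is $E_{M_\mu}f\ge\inf_{P\in\mathcal P(\mu)}E_Pf$. So the binomial test is PMP.

Conversely, let $(M_\mu)$ be least favorable. Fix $k$ and a Borel set $F$, and let $h(\mu)=\Pr(Y\in F,\,B=k)$ under $M_\mu$. Given any $\sigma:[0,1]\to\{-1,1\}$, consider choices $z\in\{0,1\}$ and the loss
$$W(z,\mu)=\sigma(\mu)\,(z-h(\mu)).$$
The strategy $z=1\{Y\in F,\,B=k\}$ has risk zero under each $M_\mu$, so $r(W)\le0$. Restrict nearly optimal strategies to binary samples and take a limit point. This gives $\varphi:\{0,1\}^V\to[0,1]$ with
$$\sigma(\mu)\,\big(E_P\varphi-h(\mu)\big)\le0\quad\text{for all $\mu$ and all binary }P\in\mathcal P(\mu). \tag{6}$$

First take $\mu\ne\mu'$ and choose $\sigma(\mu)=-1$ and $\sigma(\mu')=1$. Then
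$$h(\mu)\le\beta_\varphi(\mu)\le\beta_\varphi(\mu')+N|\mu-\mu'|\le h(\mu')+N|\mu-\mu'|.$$
So $h$ is continuous.

Next let $\sigma$ equal $1$ on the rationals and $-1$ elsewhere. By (6) and continuity, $\varphi$ has expectation $h(\mu)$ under $P_{\mu,s}$ whenever $0<\mu<1$ and $s$ is near $\mu$. Setting $s=1$ in (4) gives $h(\mu)=\sum_Tc_T\mu^{m(T)}$. So $h$ is a polynomial of degree at most $m$.

Since $0\le h\le b_k$, this polynomial is divisible by $\mu^k(1-\mu)^{m-k}$. It is therefore a constant multiple of $b_k$. The constant is $\nu_k(F):=\Pr(Y\in F\mid B=k)$, computed under $M_{1/2}$. Summing over $k$ gives (5). ■

### 2.3 Estimation

#### 2.3.1 Unbiased Estimation

With $N$ independent observations, the estimable functions of the mean are the polynomials of degree at most $N$. For every structure, $m$ takes the place of $N$.

**Proposition 4** *A function $g(\mu)$ has an unbiased estimator if and only if it is a polynomial of degree at most $m$.*

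**Proof.** By (1), the product of the observations in a sequential set of size $k$ has expectation $\mu^k$. Conversely, let $\varphi$ be the expected estimate on binary samples. Then $g=\beta_\varphi$ is a polynomial. By (4) with $s=1$ it equals $\sum_Tc_T\mu^{m(T)}$ on $(0,1)$. ■

In particular, no transformation of the data yields $m+1$ independent Bernoulli$(\mu)$ variables under all distributions in the model.

#### 2.3.2 Biased Estimation

We use a theorem of Padberg (1974). If a graph is not perfect but all its proper induced subgraphs are, then the indicator vectors of its maximum stable sets span the whole space.

**Proposition 5** *If the structure is not perfect then some subsample $S$ has minimax risk strictly below $1/\big(4(1+\sqrt{m(S)})^2\big)$ under quadratic loss.*

**Proof.** It suffices to find $S$, a real number $n>m(S)$ and an unbiased estimator $\bar X$ based on $X_S$ with variance at most $\mu(1-\mu)/n$. The Hodges–Lehmann estimator $(\sqrt n\,\bar X+1/2)/(\sqrt n+1)$ then has risk at most
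$$\frac{\mu(1-\mu)+(1/2-\mu)^2}{(1+\sqrt n)^2}=\frac1{4(1+\sqrt n)^2}.$$

Suppose that some stable set $S$ is not sequential. Its members are pairwise uncorrelated by (3), so their average works with $n=|S|$.

Otherwise, by Lemma 1, there is an $S$ to which Padberg's theorem applies. For each maximum stable set $I\subseteq S$ let $\bar X_I$ be the average of $X$ over $I$. Let $\bar X$ be the average of the $\bar X_I$ and let $D$ be the average of $E(\bar X_I-\bar X)^2$. Then
$$\operatorname{Var}\bar X=\mu(1-\mu)/m(S)-D.$$
Take distinct nonadjacent $i,j\in S$ and write $1_{\{i\}}-1_{\{j\}}=\sum_I\lambda_I1_I$. Summing coordinates gives $\sum_I\lambda_I=0$, so $X_i-X_j=m(S)\sum_I\lambda_I(\bar X_I-\bar X)$. Since $E(X_i-X_j)^2=2\mu(1-\mu)$, the Cauchy–Schwarz inequality gives $D\ge c\,\mu(1-\mu)$ for some $c>0$ that depends only on the graph. ■

### 2.4 Hypothesis Testing

#### 2.4.1 Small Null Values

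Small null values arise when one checks that an error rate is low. Here the existence of an optimal test can be decided for each sample separately.

**Proposition 6** *Consider any structure and any level $\delta$.*

*(i) If $\theta^*=m$ then the binomial test is PMP whenever $(1-\mu_0)^m\ge1-\delta$.*

*(ii) If $\theta^*>m$ then there is no PMP unbiased test, and hence no PMP test, whenever*
$$0<\mu_0<\min\Big\{\frac\delta m,\ \frac1N\Big(1-\frac m{\theta^*}\Big)\Big\}.$$

**Proof.** In both parts the binomial test accepts only if $B=0$, and then with probability $(1-\delta)/(1-\mu_0)^m$. Its acceptance probability at mean $t$ is
$$a(t)=(1-\delta)\Big(\frac{1-t}{1-\mu_0}\Big)^m.$$

(i) Take clique weights $y_C$ that attain $\theta^*=m$. Independently activate each clique of positive weight with probability $1-(1-t)^{y_C}$. Set $Y_i=1$ if an active clique contains $i$, and $Y_i=0$ otherwise. This distribution belongs to $\mathcal P(t)$.

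For $t>\mu_0$, each activation pattern is at least $((1-t)/(1-\mu_0))^m$ times as likely under $t$ as under $\mu_0$. So every level $\delta$ test accepts with probability at least $a(t)$ under this distribution.

(ii) Suppose that $f$ is PMP unbiased. We first show that $f$ accepts with probability exactly $a(t)$ under independent Bernoulli$(t)$ observations.

Let $q=1-\mu_0$ and let $\varphi(x)=1-f(1_V-x)$ for binary $x$. The map $Y\mapsto1_V-Y$ carries $\mathcal P(t)$ onto $\mathcal P(1-t)$. Since $f$ is at least as good as the binomial test,
$$E_P\varphi\le(1-\delta)(t/q)^m\quad\text{for all binary }P\in\mathcal P(t)\text{ and }t<q. \tag{7}$$
Since $f$ has level $\delta$, we have $E_P\varphi\ge1-\delta$ for binary $P\in\mathcal P(q)$.

Apply (7) to $P_{t,s}$ with $s$ near $q$ and let $t\uparrow q$. It follows that $\varphi$ has expectation $1-\delta$ under $P_{q,s}$. Next apply (7) with $s=1/(2N)$ and let $t\downarrow0$. By Lemma 2(ii), $\varphi(1_T)\,t^{m(T)}=O(t^m)$, so $\varphi(1_T)=0$ whenever $m(T)<m$. Lemma 2(iii) now gives $\beta_\varphi(t)=(1-\delta)(t/q)^m$, as claimed.

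It remains to find an unbiased test whose acceptance probability on some $\mathcal P(t)$ with $t>\mu_0$ is uniformly below $a(t)$. Let $v$ attain the maximum in (2) and define
$$e(x)=1-\sum_iv_i\,(x_i-\mu_0)\,1\{x_{A_i}=0\}.$$
(Statistics of this form, with $A_i=V\setminus\{i\}$, are the certificates of Zhu and Duchi, 2026.) The set $\{i:x_i=1,\ x_{A_i}=0\}$ is a clique, because none of its members lies in the set $A_i$ of another. Its $v$-weight is thus at most one, so $e\ge0$. By (3), at mean $t$,
$$Ee(X)=1-(t-\mu_0)\sum_iv_i\Pr(X_{A_i}=0). \tag{8}$$

Consider the test that accepts with probability
$$(1-\delta)\Big[(1-\eta)\frac{1\{B=0\}}{(1-\mu_0)^m}+\eta\,e(X)\Big].$$
This lies in $[0,1]$ for small $\eta>0$, because $(1-\mu_0)^m>1-\delta$. By (8) the test has level $\delta$ and is unbiased. For $t>\mu_0$, the union bound and Bernoulli's inequality give
$$Ee(X)\le1-(t-\mu_0)\,\theta^*\big(1-(N-1)t\big),\qquad\frac{a(t)}{1-\delta}\ge1-\frac{m(t-\mu_0)}{1-\mu_0}.$$
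By assumption,
$$\theta^*\big(1-(N-1)\mu_0\big)(1-\mu_0)\ge\theta^*(1-N\mu_0)>m.$$
So for $t$ slightly above $\mu_0$ this test has strictly greater worst case power than $f$, a contradiction. ■

#### 2.4.2 Small Levels

Non-existence is not confined to small null values. By the strong perfect graph theorem (Chudnovsky et al., 2006), every imperfect graph has an induced subgraph that is an odd cycle of length at least five or the complement of one. So every imperfect symmetric structure has a subsample to which the next result applies.

**Proposition 7** *Let the structure be symmetric and let $G$ be a cycle of odd length $N\ge5$ or its complement. If $0<\mu_0<1/2$ and $0<\delta<\mu_0^m$ then there is no PMP unbiased test.*

**Proof.** Write $\mu=\mu_0$ and number the vertices modulo $N$ along the cycle. The binomial test rejects with probability $\delta X^J/\mu^m$ and has power $\delta(t/\mu)^m$.

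Let $\varphi$ be the restriction of a PMP unbiased test to binary samples. Along any continuous path of binary distributions $P_t\in\mathcal P(t)$, its power is at most $\delta$ at $t=\mu$ and at least $\delta(t/\mu)^m$ for $t>\mu$. Therefore
$$E_{P_\mu}\varphi=\delta\quad\text{for every such path, and}\quad m\delta-\mu\beta_\varphi'(\mu)\le0. \tag{9}$$
We show that this forces $\varphi(1_V)=\delta/\mu^m$, and then construct a better test.

*Step 1: cycles.* Here $m=(N-1)/2$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs and define the multilinear function
$$F(u)=\tfrac12\,E\Big[\Big(\big(\textstyle\sum_i\varepsilon_i\big)^2-1\Big)\prod_i(1-u_i\varepsilon_{i-1}\varepsilon_i)\Big].$$

We claim that $F(1_T)=m-m(T)$. For $T\ne V$, the product is the density that conditions on $\varepsilon_{i-1}=-\varepsilon_i$ for all $i\in T$. The signs then split into independent alternating blocks. A block of $r+1$ signs corresponds to a run of $r\ge0$ vertices of $T$, which contributes $\lfloor(r+1)/2\rfloor$ to $m(T)$. The conditional expectation of $(\sum_i\varepsilon_i)^2$ is the number of blocks of odd size, namely $N-2m(T)$. For $T=V$ the product vanishes, since $N$ is odd. This proves the claim.

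By (9), identity (4) holds with $\kappa=\delta$. Differentiating it at $s=\mu$ gives $\sum_Tc_T(|T|-m(T))\mu^{|T|}=0$. Put $u_i(x)=(x_i-\mu)/(1-\mu)$. Under $P_{\mu,\mu}$, multilinearity gives $E[x^TF(u(x))]=\mu^{|T|}F(1_T)$. Hence
$$m\delta-\mu\beta_\varphi'(\mu)=\sum_Tc_T\,\mu^{|T|}\big(m-m(T)\big)=E_{P_{\mu,\mu}}\big[\varphi(x)F(u(x))\big].$$

Each $u_i(x)$ equals $1$ or $-\rho$, where $\rho=\mu/(1-\mu)<1$. Also $(\sum_i\varepsilon_i)^2\ge1$. Comparing the products factor by factor yields
$$F(u(1_T))\ge(1-\rho)^N\big(m-m(T)\big).$$
So (9) forces $\varphi(1_T)=0$ whenever $m(T)<m$. Lemma 2(iii) with $t=1$ gives $\varphi(1_V)=\delta/\mu^m$.

*Step 2: complements of cycles.* Here $m=2$. The pentagon is its own complement, so let $N\ge7$.

Let $S$ be connected in $G$ with $|S|\ge2$. The density $1+\prod_{i\in S}(x_i-t)$ with respect to $P_{t,t}$ defines a member of $\mathcal P(t)$. Indeed, a marginal differs from that of $P_{t,t}$ only if it contains all of $S$, and $S$ cannot be split between two sets not joined by an edge. By (9), the expansion of $\varphi$ in the orthogonal basis $\prod_{i\in T}(x_i-\mu)$ has no term with $T=S$.

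The only disconnected sets are $\{i,i+1\}$ and $\{i-1,i,i+1\}$. Average $\varphi$ over rotations, which preserves $\varphi\ge0$, $\beta_\varphi$ and $\varphi(1_V)$. Then
$$\varphi=\gamma_0+\gamma_1\sum_ix_i+\gamma_2\sum_ix_ix_{i+1}+\gamma_3\sum_i(x_i-\mu)x_{i-1}x_{i+1}.$$
Let $b=\gamma_3\mu^2-\gamma_1$. Then (9) and $\varphi(0)\ge0$ read $0\le2\gamma_0\le N\mu b$.

Suppose that $T$ has $n$ elements, no two of them consecutive, and $d$ pairs at cyclic distance two. Then
$$0\le\varphi(1_T)=(\gamma_0-nb)+\gamma_3\mu(n\mu-d).$$
If $n\ge N/4$ then $\gamma_0-nb\le0$, with equality only if $\gamma_0=b=0$. The set $T=\{2,4,\dots,N-1\}$ has $d=n-1>n\mu$, so $\gamma_3\le0$. The set $T=\{3,6,\dots,3\lfloor N/3\rfloor\}$ has $n\ge N/4$ and $d=0$, so $\gamma_3\ge0$. Hence $\gamma_3=\gamma_0=\gamma_1=0$ and $\varphi(1_V)=N\gamma_2=\delta/\mu^2$.

*Step 3: a better test.* We choose vertices $i_0,\dots,i_\ell$ with $i_0$ and $i_\ell$ distinct and nonadjacent. We also choose sets $I_1,\dots,I_\ell$ such that $I_j\cup\{i_{j-1}\}$ and $I_j\cup\{i_j\}$ are both stable of size $m$.

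- For the cycle take $\ell=2$, $i_j=j$, $I_1=\{3,5,\dots,N-2\}$ and $I_2=\{4,6,\dots,N-1\}$.
- For its complement take $\ell=(N-1)/2$, $i_j=2j$ and $I_j=\{2j-1\}$.

Define
$$e(x)=\sum_{j=1}^\ell x^{I_j}x_{i_{j-1}}x_{i_j}+\mu^{m-1}\Big[\sum_{j=1}^\ell x_{i_{j-1}}(1-x_{i_j})-x_{i_0}(1-x_{i_\ell})\Big].$$
The bracket is nonnegative, since a binary sequence that starts at $1$ and ends at $0$ has a descent. Let $\Gamma=\sum_jE(X_{i_{j-1}}X_{i_j})\ge0$. By (3), at mean $t$,
$$Ee(X)=(t^{m-1}-\mu^{m-1})\,\Gamma+\mu^{m-1}t(\ell-1+t).$$
This is at most $\mu^m(\ell-1+\mu)$ for $t\le\mu$, and at least this value for $t\ge\mu$. For small $\eta>0$, the rejection probability
$$\frac\delta{\mu^m}\Big[(1-\eta)X^J+\eta\,\frac{e(X)}{\ell-1+\mu}\Big]$$
therefore defines an unbiased level $\delta$ test. At mean $1$ the sample is $1_V$, and $e(1_V)=\ell$. So the power of this test at mean $1$ exceeds $\delta/\mu^m=\varphi(1_V)$, a contradiction. ■

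#### 2.4.3 Examples

*Two-way clustering.* Each observation belongs to a row and a column, and two observations are adjacent if they share either. Cells may be empty or hold several observations. By König's theorem on bipartite matchings, the structure is perfect. For every loss, the data are worth exactly as many independent observations as there are in a maximum matching of rows to columns. For any perfect structure the set $J$ can be found in polynomial time (Grötschel et al., 1981).

*Overlapping outcomes in time.* Let $A_i$ be the set of predecessors of $i$ in a strict partial order. For instance, $A_i$ may contain the forecasts resolved before forecast $i$ was issued. Sequential sets are chains and cliques are antichains. Grouping the elements of $S$ by the length of the longest chain in $S$ that ends in them gives $m(S)$ cliques. So the structure is perfect. If $A_i=\{j:j\le i-h\}$ for an integer $h\ge1$, then $m=\lceil N/h\rceil$.

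*Dyadic data.* There is one observation for each pair among $n\ge4$ units, and pairs that share a unit are adjacent. Then $m=\lfloor n/2\rfloor$. Moreover $\theta^*=n/2$, as shown by giving weight $1/2$ to the clique of each unit and taking $v_i=1/(n-1)$ in (2). By Proposition 6, PMP tests exist for small null values if and only if $n$ is even.

*Typical graphs.* In almost all graphs, $\alpha$ and $\omega$ are $O(\log N)$, so $\theta^*\ge N/\omega>m$. The full sample then has no least favorable family, and no PMP test for small null values.

*The pentagon.* Let $\delta=0.05$. In the following two cases we may take $\eta=1$. For $\mu_0=0.01$, the test in Proposition 6 has power at least $0.115$ at mean $0.04$, against $0.107$ for the binomial test. For $\mu_0=0.4$, the test in Proposition 7 has power $0.446$ at mean $1$, against $0.3125$. The proofs show that any test achieving either gain has lower worst case power than the binomial test at some other mean.

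## 3 Concern for Several Means

Now let each observation carry a known label $k(i)\in\{1,\dots,K\}$, and replace $\mu$ by $\mu_{k(i)}$ in the definitions of both models. The loss depends on the vector $\mu\in[0,1]^K$. Let $V_k$ be the set of observations with label $k$.

**Proposition 8** *Every subsample has a least favorable family if and only if the structure is perfect and no edge joins observations with different labels. In this case the minimax risk for every loss equals that of $K$ independent binomial variables with parameters $(m(V_k),\mu_k)$.*

**Proof.** Assume the two conditions. The union of maximum stable sets of $V_1,\dots,V_K$ is stable, and hence sequential by Lemma 1. Its transformed observations are independent and give the $K$ binomial counts. Partitioning each $V_k$ into $m(V_k)$ cliques gives a least favorable family, as in Proposition 2.

Conversely, assume that every subsample has a least favorable family. Extend a loss for a single mean to $[0,1]^K$ by setting it equal to its infimum off the diagonal. This shows that the members with $\mu_1=\dots=\mu_K$ form a least favorable family for a single mean. So the structure is perfect by Proposition 1.

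Suppose that adjacent $i$ and $j$ have labels $1$ and $2$. In the subsample $\{i,j\}$ every joint distribution is possible. Let $h(\mu)=\Pr(X_i=X_j=1)$ under $M_\mu$. Repeat the argument around (6), with $\sigma=1$ exactly on the rational vectors in its last step. This gives a function $\varphi(x_i,x_j)$ whose expectation is $h(\mu)$ along every continuous family of binary distributions indexed by $\mu$.

Compare the family with $E(X_iX_j)=\mu_1\mu_2$ to the family with $E(X_iX_j)=\min\{\mu_1,\mu_2\}$. The coefficient of $x_ix_j$ in $\varphi$ must vanish, so $h$ is an affine function of $(\mu_1,\mu_2)$. But $h$ is zero at $(0,0)$, $(1,0)$ and $(0,1)$, and equals one at $(1,1)$. This is impossible. ■

Thus the reduction that Schlag (2007) uses to compare two independent samples remains exact when each sample has a perfect dependency graph, for instance when each is clustered in two ways.

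## 4 Conclusion

The exact theory for a bounded mean holds for every subsample precisely when the dependence structure is perfect. For such structures one reduction solves all decision problems about the mean. For every other structure there is a subsample in which the worst case depends on the loss. In that subsample, at small null values, one has to decide which alternatives matter before choosing a test.

Two questions remain open. We have shown that PMP tests fail to exist in the ranges of Propositions 6 and 7, and we do not claim that they fail at every null value and level. It would be useful to know the full range, even for odd cycles. We also do not know whether, for a given sample considered without its subsamples, the existence of PMP tests at all null values and levels implies the existence of a least favorable family.
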